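\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,mdframed,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\xbar}{\overline{\mathbf{x}}}
\newcommand{\ybar}{\overline{\mathbf{y}}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sA}{\sigma_{\mathbf{A}}}
\newcommand{\Cd}{C_{\phi'}}

\begin{document}

\title{An Elementary Proof of the Convergence Guarantees for Wide Deep Inverse Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Proof for Wide DIP Networks}
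\institute{}
\maketitle

\begin{abstract}
A Deep Inverse Prior (DIP) solves an inverse problem by fitting an untrained
neural network to a single observation. Buskulic, Qu\'eau and Fadili proved
that gradient flow brings the prediction error of a wide two-layer DIP network
down to twice the noise level at an exponential rate. Their proof combines a
confinement argument with two radii, the matrix Chernoff inequality and
Gaussian concentration of Lipschitz functions. We give a short proof that uses
none of these. The dynamics is controlled by one monotone quantity, and the
random initialization by one scalar moment computation. The resulting
overparametrization bound is slightly stronger, since it involves neither the
noise nor the number of observations.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
We are given a nonzero matrix $\Av\in\R^{m\times n}$ and a measurement
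\[
\yv=\ybar+\epsilon,\qquad \ybar=\Av\xbar,
\]
of an unknown signal $\xbar\in\R^n$, corrupted by a noise $\epsilon$. As in
\cite{BQF}, $\yv$ lies in the range $\mathrm{Im}(\Av)$. The DIP method
\cite{UVL} fixes a random input $\uv\in\R^d$ and searches for the signal among
the outputs $\gv(\uv,\thv)\in\R^n$ of a network. The parameters $\thv\in\R^p$
follow the gradient flow
\begin{equation}\label{eq:flow}
\dot{\thv}(t)=-\nabla\mathcal{L}(\thv(t)),\quad \thv(0)=\thv_0,\qquad
\mathcal{L}(\thv)=\frac1{2m}\norm{\Av\gv(\uv,\thv)-\yv}^2 .
\end{equation}
The question is whether, and how fast, the prediction
$\yv(t)=\Av\gv(\uv,\thv(t))$ comes close to $\ybar$. The main theorem of
\cite{BQF} answers it in two parts. The first is a condition on the
initialization of a general network. The second is a sufficient width $k$ for
the two-layer network
\begin{equation}\label{eq:net}
\gv(\uv,\Wv)=\frac1{\sqrt k}\Vv\phi(\Wv\uv),
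\end{equation}
where $\phi$ acts entrywise, $\Vv\in\R^{n\times k}$ is frozen and
$\thv=\Wv\in\R^{k\times d}$ is trained.

\subsection{Contributions}
We reprove both parts using only calculus, the Cauchy--Lipschitz theorem and
the inequalities of Jensen and Markov. There are three simplifications.
\begin{enumerate}[label=$\bullet$]
\item We do not confine the trajectory to a ball. A quantity that is monotone
along the flow gives the lower bound on the Jacobian directly, with no radii,
exit time or argument by contradiction.
\item We use no matrix concentration and no Gaussian concentration of measure.
The theorem already assumes $k\gtrsim n^2$, and at that width the tangent
kernel can be treated as a plain vector with $n^2$ coordinates. A single
scalar estimate then controls both the kernel and the initial output.
\item We do not estimate the noise. The residual only has to descend to the
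level $\norm{\epsilon}$, and the size of that descent is at most
$\norm{\yv(0)-\ybar}$, whatever $\epsilon$ is.
\end{enumerate}

\subsection{Relation to Prior Work}

\subsubsection{Guarantees for Deep Inverse Priors}
The theorem, and the plan of deducing its two-layer part from a deterministic
criterion, are due to Buskulic, Qu\'eau and Fadili \cite{BQF}. So are the
formula for the kernel of \eqref{eq:net} and the Lipschitz bound on its
Jacobian, which we rederive. The same authors later treated general losses and
signal recovery \cite{BFQ1}, gradient descent \cite{BFQ2} and inertial
dynamics \cite{BFQ3}. All three extensions retain the argument with two radii.

\subsubsection{Gradient Flows Near Their Initialization}
The usual convergence proof shows that the flow cannot reach the boundary of a
ball on which the Jacobian is well conditioned \cite{DZPS,COB,ESC}. The version
closest to the first part of the theorem is \cite[Theorem~5.1]{BMR}. Oymak and
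Soltanolkotabi \cite{OS} use, inside such a ball, a potential that is linear
in the residual and in the distance travelled. Ours is a quadratic variant
that needs no ball. The underlying idea, which is to let the lower bound on
the Jacobian decay with the distance, goes back to Kantorovich's analysis of
Newton's method \cite{KA}. See \cite{PT} for underdetermined equations, and
\cite{GS} for gradient flows whose {\L}ojasiewicz constant decays with the
distance. Stopping at the noise level is the idea of Morozov's discrepancy
principle \cite{EHN}.

\subsubsection{Concentration at Initialization}
In \cite{BQF} the kernel is bounded by the matrix Chernoff inequality, whose
proof in \cite{Tropp} rests on Lieb's concavity theorem. Du et al.\
\cite{DZPS} had bounded a tangent kernel entry by entry and passed to the
Frobenius norm. We follow them, except that their union bound over the entries
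would require $k\gtrsim n^2\log n$, which the theorem does not assume. We
average over the entries by convexity instead. The sub-Gaussian moment
computation is textbook material \cite{Ver}, and the hyperbolic cosine of a
norm is a device used by Pinelis \cite{Pin}. We claim no novelty for these
tools, only for the proof assembled from them.

\section{DIP Guarantees}

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and
$\norm{\cdot}_F$ for the Frobenius norm, which is also the norm on the
parameter $\Wv$. The $i$-th row of $\Wv$ is $\Wv^i$ and the $i$-th column of
$\Vv$ is $\Vv_i$. The smallest nonzero singular value of $\Av$ is $\sA$, so
that $\norm{\Av^\top\zv}\ge\sA\norm{\zv}$ on $\mathrm{Im}(\Av)$, and
$\kappa(\Av)=\norm{\Av}/\sA\ge1$. Let $\J(\thv)\in\R^{n\times p}$ be the
Jacobian of $\gv(\uv,\cdot)$ and $L$ its Lipschitz constant. We set
\[
\sigma_0=\min_{\norm{\zv}=1}\norm{\J(\thv_0)^\top\zv},\qquad
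\rho(t)=\norm{\yv(t)-\yv},\qquad \rho_0=\rho(0),
\]
and $\Cd^2=\E[\phi'(z)^2]$ for $z\sim\mathcal N(0,1)$. Times are always
nonnegative.

\subsection{Main Result}

\paragraph{\textbf{Standing Assumptions}}
For a general network we only need $\gv(\uv,\cdot)$ to be differentiable with
$L<\infty$. For the network \eqref{eq:net}, $\uv$, $\Wv(0)$ and $\Vv$ are
independent, and:
\begin{mdframed}
\begin{enumerate}[label=A\arabic*.,leftmargin=*]
\item the input $\uv$ is uniform on the unit sphere of $\R^d$;
\item the entries of $\Wv(0)$ are independent standard Gaussians;
\item the columns of $\Vv$ are iid and centered, with covariance $\Id_n$ and
entries in $[-D,D]$;
\item $\phi$ is twice differentiable, $|\phi'|\le B$, $|\phi''|\le B$, and
$\Cd>0$.
\end{enumerate}
\end{mdframed}

\paragraph{\textbf{Well-posedness}}
Since $\nabla\mathcal L$ is locally Lipschitz, \eqref{eq:flow} has a unique
maximal solution. By the chain rule it satisfies
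\begin{equation}\label{eq:energy}
m\dot{\thv}=-\J(\thv)^\top\Av^\top(\yv(t)-\yv),\qquad
\frac{\mathrm d}{\mathrm dt}\,\frac{\rho^2}{2m}=-\norm{\dot{\thv}}^2 .
\end{equation}
Thus $\rho$ is nonincreasing, and
$\norm{\thv(t)-\thv_0}^2\le t\int_0^t\norm{\dot{\thv}}^2\le t\rho_0^2/(2m)$.
The solution cannot blow up, so it is global.

\begin{theorem}\label{thm:main}
Let $\epsilon\ne0$ and let the network be trained by \eqref{eq:flow}.
\begin{enumerate}[label=(\roman*)]
\item If $4L\rho_0<\sA\sigma_0^2$, then
\[
\norm{\yv(t)-\ybar}\le2\norm{\epsilon}\qquad\text{for all}\qquad
t\ge\frac{2m\log(\rho_0/\norm{\epsilon})}{\sA^2\sigma_0^2}.
\]
\item Consider the network \eqref{eq:net} under A1--A4. There is a constant
$C$, depending only on $\phi$ and $D$, such that if $\delta\in(0,1]$ and
\begin{equation}\label{eq:width}
k\ge C\,\kappa(\Av)^2\,n\left(\sqrt{n\log(4/\delta)}+\norm{\xbar}\right)^2,
\end{equation}
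then with probability at least $1-\delta$,
\[
\norm{\yv(t)-\ybar}\le2\norm{\epsilon}\qquad\text{for all}\qquad
t\ge\frac{2m\log(\rho_0/\norm{\epsilon})}{\sA^2\Cd^2}.
\]
\end{enumerate}
\end{theorem}

The following remarks compare this statement with \cite[Theorem~1]{BQF}.
\begin{enumerate}[label=$\bullet$]
\item Part (i) has the original hypothesis and half the original waiting time.
To recover the original part (ii), take $\delta=1/d$. Since
\[
\sqrt{n\log(4d)}+\norm{\xbar}\le
(2+\norm{\xbar}_\infty)\sqrt n\,\bigl(\sqrt{\log d}+1\bigr),
\]
condition \eqref{eq:width} follows from the original one,
\[
k\ge C_1\kappa(\Av)^2n\left(\sqrt n\,\bigl(\sqrt{\log d}+1\bigr)+\sqrt m\right)^2,
\]
with $C_1=C(2+\norm{\xbar}_\infty)^2$. The term $\sqrt m$ is not needed, and
the probability improves from $1-n^{-1}-d^{-1}$ to $1-d^{-1}$.

\item The printed statement in \cite{BQF} does not display the dependence of
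$C_1$ on the signal, but its proof absorbs both $\norm{\xbar}_\infty$ and
$\norm{\epsilon}_\infty$ into $C_1$ (see Lemma~4 there). We remove the second
dependence. The first is unavoidable: for $\Av=\Id_n$ and $\phi=\tanh$, all
output coordinates lie in $[-D\sqrt k,D\sqrt k]$, so the conclusion fails when
$\norm{\xbar}_\infty>D\sqrt k+2\norm{\epsilon}$.

\item The waiting time in part (ii) of \cite{BQF} is printed with
$\log\rho_0$, whereas the proof there gives $\log(\rho_0/\norm{\epsilon})$, as
above. Our bound implies the printed one when $\norm{\epsilon}\ge1$. For small
noise the denominator is necessary. Indeed $\norm{\J}^2\le B^2D^2n$ for
\eqref{eq:net}, so \eqref{eq:energy} gives
$\rho(t)\ge\rho_0\exp(-\norm{\Av}^2B^2D^2nt/m)$, while the conclusion forces
$\rho(t)\le3\norm{\epsilon}$.

\item We have made explicit two conventions on which the proof in \cite{BQF}
relies. First, $\sigma_0$ is the $n$-th singular value of $\J(\thv_0)$, so it
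vanishes if $\J(\thv_0)$ is not onto. Second, $\Vv$ is centered and
independent of $(\uv,\Wv(0))$, as is also stated in \cite{BFQ2}.
\end{enumerate}

\section{Proof}
We use two lemmas, which are proved at the end of the section.
Lemma~\ref{lem:flow}, taken at the level $\eta=\norm{\epsilon}$, says that if
\begin{equation}\label{eq:crit}
\sigma_0^2-\frac{2L}{\sA}\bigl(\rho_0-\norm{\epsilon}\bigr)\ge\mu>0,
\end{equation}
then $\rho(t)\le\norm{\epsilon}$ for all
$t\ge m\log(\rho_0/\norm{\epsilon})/(\sA^2\mu)$. At those times,
$\norm{\yv(t)-\ybar}\le\rho(t)+\norm{\epsilon}\le2\norm{\epsilon}$. It
therefore suffices to check \eqref{eq:crit} with $\mu=\sigma_0^2/2$ in part
(i), and with $\mu=\Cd^2/2$ in part (ii).

\begin{enumerate}[label=(\roman*)]
\item The hypothesis reads $2L\rho_0/\sA<\sigma_0^2/2$, which gives
\eqref{eq:crit}.

\item The block of $\J(\Wv)$ that corresponds to the row $\Wv^i$ is
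$k^{-1/2}\phi'(\Wv^i\uv)\Vv_i\uv^\top$. As $\norm{\uv}=1$,
\begin{align*}
\norm{\J(\Wv)-\J(\widetilde{\Wv})}_F^2
&=\frac1k\sum_{i=1}^k\bigl(\phi'(\Wv^i\uv)-\phi'(\widetilde{\Wv}^i\uv)\bigr)^2
\norm{\Vv_i}^2\\
&\le\frac{B^2D^2n}{k}\norm{\Wv-\widetilde{\Wv}}_F^2,
\end{align*}
so $L\le BD\sqrt{n/k}$.

Condition on $\uv$. The variables $z_i=\Wv^i(0)\uv$ are iid standard
Gaussians, independent of $\Vv$. The initial output $\gv_0=\gv(\uv,\Wv(0))$
and the kernel $\Hv=\J(\thv_0)\J(\thv_0)^\top$ satisfy
\[
\gv_0=\frac1{\sqrt k}\sum_{i=1}^k\phi(z_i)\Vv_i,\qquad
\Hv-\Cd^2\Id_n=\frac1k\sum_{i=1}^k
\bigl(\phi'(z_i)^2\Vv_i\Vv_i^\top-\Cd^2\Id_n\bigr).
\]
In each sum the terms are iid and centered, by A3. Every entry of the $i$-th
term has modulus at most $b(1+|z_i|)$, where $b=D|\phi(0)|+BD+B^2(D^2+1)$.
With $K=3b$, every such entry $\xi$ therefore obeys
\[
\E\,e^{\xi^2/K^2}\le\E\,e^{(2+2z_i^2)/9}=3e^{2/9}/\sqrt5<2 .
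\]
Apply Lemma~\ref{lem:conc} with $\tau=\log(4/\delta)$ to the two sums, in
dimensions $N=n$ and $N=n^2$. With probability at least $1-\delta$,
\[
\norm{\gv_0}\le2K\sqrt{n\tau}\qquad\text{and}\qquad
\norm{\Hv-\Cd^2\Id_n}_F\le2Kn\sqrt{\tau/k}.
\]
On this event $\sigma_0^2=\lambda_{\min}(\Hv)\ge\Cd^2-2Kn\sqrt{\tau/k}$, and
\begin{equation}\label{eq:gap}
\rho_0-\norm{\epsilon}\le\norm{\Av(\gv_0-\xbar)}
\le\norm{\Av}\bigl(2K\sqrt{n\tau}+\norm{\xbar}\bigr).
\end{equation}
Setting $C_0=2K+2BD(2K+1)$, we obtain
\[
\sigma_0^2-\frac{2L}{\sA}\bigl(\rho_0-\norm{\epsilon}\bigr)
\ge\Cd^2-C_0\,\kappa(\Av)\sqrt{\frac nk}\,
\bigl(\sqrt{n\tau}+\norm{\xbar}\bigr).
\]
The right-hand side is at least $\Cd^2/2$ under \eqref{eq:width} with
$C=4C_0^2/\Cd^4$. \qed
\end{enumerate}

It remains to establish the two lemmas.

\begin{lemma}[Descent to a prescribed level]\label{lem:flow}
Let $\eta\ge0$ and $\mu>0$ satisfy
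$\sigma_0^2-\frac{2L}{\sA}(\rho_0-\eta)\ge\mu$. Then for all $T\ge0$,
\[
\rho(T)\le\max\bigl\{\eta,\ \rho_0\,e^{-\sA^2\mu T/m}\bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume $\rho(T)>\eta$. On $[0,T]$ we then have $\rho>\eta\ge0$, so
$\rho$ is continuously differentiable there. Put
\[
s(t)=\sigma_0-L\int_0^t\norm{\dot{\thv}} .
\]
The integral is at least $\norm{\thv(t)-\thv_0}$, hence
$\norm{\J(\thv(t))^\top\zv}\ge s(t)\norm{\zv}$ for every $\zv\in\R^n$. Since
$\yv(t)-\yv\in\mathrm{Im}(\Av)$, the identities \eqref{eq:energy} give
\begin{equation}\label{eq:two}
m\norm{\dot{\thv}}\ge\sA s\rho,\qquad
-\dot\rho=\frac{m\norm{\dot{\thv}}^2}{\rho}\ge\sA s\norm{\dot{\thv}},
\end{equation}
both inequalities being trivial wherever $s\le0$. Consequently
\[
\frac{\mathrm d}{\mathrm dt}\Bigl(s^2-\frac{2L}{\sA}\rho\Bigr)
=\frac{2L}{\sA}\bigl(-\dot\rho-\sA s\norm{\dot{\thv}}\bigr)\ge0,
\]
and so $s^2\ge\sigma_0^2-\frac{2L}{\sA}(\rho_0-\rho)\ge\mu$ on $[0,T]$. As $s$
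is continuous and $s(0)\ge0$, this means $s\ge\sqrt\mu$. Now \eqref{eq:two}
yields $-\dot\rho\ge\sA^2\mu\rho/m$, and we integrate over $[0,T]$. \qed
\end{proof}

\begin{lemma}[Norm of a sum from its coordinates]\label{lem:conc}
Let $X_1,\dots,X_k$ be iid centered random vectors in $\R^N$. Suppose that
each coordinate $\xi$ of $X_1$ satisfies $\E\,e^{\xi^2/K^2}\le2$; the
coordinates may be dependent. Then $S=k^{-1/2}\sum_{i=1}^kX_i$ satisfies
\[
\mathbb P\bigl(\norm{S}>2K\sqrt{N\tau}\bigr)\le2e^{-\tau}
\qquad\text{for all }\tau>0 .
\]
\end{lemma}

\begin{proof}
Rescale so that $K=1$, and let $\lambda\in\R$. Expanding $e^{\xi^2}$ shows
that $\E\,\xi^{2j}\le j!$ for $j\ge1$. Since $\xi$ is centered,
$\E\,e^{-\lambda\xi}\ge1$. Using $(2j)!\ge2(j!)^2$, we get
\[
\E\,e^{\lambda\xi}\le2\,\E\cosh(\lambda\xi)-1
\le1+\sum_{j\ge1}\frac{2\,j!}{(2j)!}\lambda^{2j}\le e^{\lambda^2}.
\]
By independence of the $X_i$, each coordinate $S_a$ of $S$ satisfies
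$\E\,e^{\pm\lambda S_a}\le(e^{\lambda^2/k})^k=e^{\lambda^2}$. The function
$v\mapsto\cosh(\lambda\sqrt v)$ is a power series with nonnegative
coefficients, so it is convex on $[0,\infty)$. Jensen's inequality for the
average $\norm{S}^2/N=\frac1N\sum_aS_a^2$ gives
\[
\E\cosh\Bigl(\frac{\lambda\norm{S}}{\sqrt N}\Bigr)
\le\frac1N\sum_{a=1}^N\E\cosh(\lambda S_a)\le e^{\lambda^2}.
\]
Take $\lambda=\sqrt\tau$. By Markov's inequality, the probability in the
statement is at most $e^{\tau}/\cosh(2\tau)\le2e^{-\tau}$. \qed
\end{proof}

\begin{remark}
The proof in \cite{BQF} also shows that the loss tends to zero exponentially
fast. Here this is the case $\eta=0$ of Lemma~\ref{lem:flow}, which allows
$\epsilon=0$ and gives $\rho(t)\le\rho_0e^{-\sA^2\mu t/m}$ for all $t$, with
the same values of $\mu$. Part (i) needs no change. In part (ii), move
$\norm{\epsilon}$ to the right-hand side of \eqref{eq:gap}. This replaces
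$\norm{\xbar}$ by $\norm{\xbar}+\norm{\epsilon}/\norm{\Av}$ in
\eqref{eq:width}. As $\norm{\epsilon}\le\sqrt m\norm{\epsilon}_\infty$, it
accounts for the term $\sqrt m$ in the original bound.
\end{remark}

\section{Conclusion and Future Work}
The convergence guarantees for wide DIP networks follow from the monotonicity
of $s^2-2L\rho/\sA$ and from a scalar bound on exponential moments. The
argument also shows that the noise enters the width bound only when the
network is asked to fit it. Two questions are left open. One is whether a
similar monotone quantity shortens the analyses of the discrete and inertial
dynamics in \cite{BFQ2,BFQ3}. The other is what can be proved at widths well
below $n^2$, where the Frobenius norm is too crude to control the kernel.

\end{document}
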